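# Convergence Rates in Affine Monotonic Dynamic Programming Without an Optimal Contractive Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-state affine monotonic models with nonnegative data and at least one contractive policy. Under a compactness condition, Bertsekas showed that the optimal cost over contractive policies is the largest solution of Bellman's equation, and that value iteration converges to it from above. He obtained a rate when a contractive policy attains this cost. We determine the rate without assuming attainment. It is governed by the extra cost $\Delta(\eta)$ of using only policies with spectral radius below $1-\eta$. Under compactness, the error of $k$ value iterations started strictly above the solution lies between multiples of $\Delta(1/k)$ and $\Delta(O(\ln k)/k)$, up to any prescribed power of $1/k$. For globally subanalytic models, compact or not, this error at each state either decays geometrically or is asymptotic to $Ck^{-\beta}$, where $\beta$ is rational and neither $C$ nor $\beta$ depends on the starting point. In the same models, policy iteration from a contractive policy, with controls retained on ties, converges linearly. For polynomial data its asymptotic ratio is bounded in terms of the dimensions and the degree alone.

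## I. Introduction

In an affine monotonic model of dynamic programming, each stationary policy $\mu$ acts on cost vectors through a mapping $J\mapsto b_\mu+A_\mu J$ with nonnegative coefficients. The matrices need not be substochastic. The model therefore covers the exponential cost problems of Denardo and Rothblum [2] and Patek [3], as well as stochastic shortest path (SSP) problems with nonnegative costs.

Building on the SSP theory of [4], [5], Bertsekas [1] studied the optimal cost $\hat J$ over the *contractive* policies, those for which $A_\mu$ has spectral radius less than 1. His main result [1, Prop. 6] assumes a contractive policy and a compactness condition. It states that $\hat J$ is the largest solution of Bellman's equation, and that value iteration (VI) converges to $\hat J$ from every $J\ge\hat J$. If a contractive policy attains $\hat J$, the convergence is linear [1, Prop. 7]. With infinitely many controls, attainment can fail even in a one-state exponential cost problem, and [1] then gives no rate for any algorithm.

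To our knowledge, later work has not filled this gap. Guillot and Stauffer [6] prove convergence of VI and policy iteration (PI) for finite SSP problems with zero-cost cycles, where the optimum is attained. The conditions of Li and Bertsekas [7], and of Peng, Stachurski, and Yang [8], also yield a stable optimal policy. The abstract theory of regular policies [9] gives qualitative convergence results. The usual rates for PI, whether derived from Newton's method [10], [11] or by counting iterations [12], rely on discounting or another nondegeneracy condition.

The closest quantitative results concern polynomial equations. Esparza, Kiefer, and Luttenberger [13] proved that Newton's method converges linearly to the least fixed point of a polynomial system with nonnegative coefficients, even when that point is singular. Finite minima and maxima of such polynomials are treated in [14]. Power laws for fixed point iteration are classical for critical branching processes; see Kolmogorov's estimate in [15] and its decomposable multitype version in [16]. These analyses use the specific form of the mapping. A Bellman mapping is instead an infimum over a possibly infinite set, and is generally neither polynomial nor differentiable.

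In this paper we strengthen the theorem of [1] in three ways. Throughout, the state space is finite and a contractive policy exists.

1. We show that its conclusions hold without compactness. Under the original assumptions of [1], we bound the error of VI from both sides, starting from any $J>\hat J$. We also show that attainment is necessary for geometric convergence (Props. 1 and 3).
2. For subanalytic models, we find the exact asymptotics of VI from any $J>\hat J$ at every state where convergence is not geometric (Prop. 5). These models include all semialgebraic ones, and those with analytic data on compact boxes of controls.
3. For subanalytic models, we show that PI, started from a contractive policy and retaining controls on ties, converges linearly to $\hat J$ (Prop. 6). No perturbation, compactness, or attainment is needed. The result is false for infinitely differentiable data.

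Several ideas are borrowed. Deriving Bellman's equation from a PI sequence follows [9], and additive cost perturbations are used in [1], [5]. Comparing finite horizon values with a Puiseux expansion of stationary values goes back to Bewley and Kohlberg [17]; see Bolte, Gaubert, and Vigeral [18] for definable games. Our stationary comparison problems use discount factors that exceed 1 and depend on the state. Our analysis of PI rests on a Łojasiewicz-type inequality for monotone functions.

Section II formulates the problem. Section III treats general control sets, and Section IV treats subanalytic models.

Regarding notation, $\Re^n_+$ is the nonnegative orthant, $e$ is the vector of ones, and $\|\cdot\|$ is the sup-norm. A prime denotes transposition, and $\rho(A)$ is the spectral radius of $A$. Vector inequalities (strict ones included), infima, and limits are componentwise. We write $f\sim g$ if $f/g\to1$. A sequence decays *geometrically* if it is $O(\theta^k)$ for some $\theta<1$.

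## II. Problem Formulation

The states are $1,\ldots,n$, and state $i$ has a nonempty control set $U(i)$. We are given real numbers $b(i,u)\ge0$ and $A_{ij}(u)\ge0$. A policy $\mu$ selects a control $\mu(i)\in U(i)$ at each state, which determines a vector $b_\mu$ and a matrix $A_\mu$ row by row. For $J\in\Re^n_+$ let

$$T_\mu J=b_\mu+A_\mu J,\qquad TJ=\inf_\mu T_\mu J .$$

These are monotone mappings of $\Re^n_+$ into itself. Bellman's equation is $J=TJ$, and VI generates the sequence $\{T^kJ\}$.

### A. Contractive Policies and Stability Margins

A policy is *contractive* if $\rho(A_\mu)<1$. In that case

$$G_\mu=(I-A_\mu)^{-1}=\sum_{k\ge0}A_\mu^k\ge I,$$

and $T_\mu^kJ$ converges to the cost vector $J_\mu=G_\mu b_\mu$ from every $J$. We will often use the identity

$$J-J_\mu=G_\mu(J-T_\mu J).\tag{1}$$

**Assumption 1.** Some policy is contractive.

This assumption is in force throughout. We define

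$$\hat J=\inf_{\rho(A_\mu)<1}J_\mu,\qquad \Delta(\eta)=\inf_{\rho(A_\mu)<1-\eta}J_\mu-\hat J .$$

Thus $\Delta(\eta)$ is the price of a stability margin $\eta$. Fix $\eta_0\in(0,1/2)$ such that $\rho(A_\mu)<1-2\eta_0$ for some $\mu$. On $(0,2\eta_0]$ the vector $\Delta(\eta)$ is finite and nondecreasing, and it tends to 0 as $\eta\downarrow0$.

The next condition will be used only in Prop. 3(b),(c).

**Assumption 2 (Compactness).** For each state $i$ and scalar $\lambda$, the set of vectors $\big(b(i,u),A_{i1}(u),\ldots,A_{in}(u)\big)$ with $u\in U(i)$ and $b(i,u)\le\lambda$ is compact.

It follows from the compactness and continuity assumption of [1] by taking $J=0$ there.

### B. Subanalytic Models

We say *subanalytic* for globally subanalytic. These are the sets defined by first-order formulas that use real constants, polynomial inequalities, and restricted analytic functions. The latter are functions analytic near a compact box and restricted to that box. A function is subanalytic if its graph is. We need three standard facts [19], [20].

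- **(S1)** A set defined from subanalytic sets by finitely many logical operations and quantifiers over real variables is subanalytic.
- **(S2)** A subanalytic function $f:(0,\epsilon)\to\Re$ either vanishes near 0 or has a convergent Puiseux expansion with a nonzero leading term. In the second case, $f(t)\sim Ct^a$ and $(t/f)\,df/dt\to a$ as $t\downarrow0$, where $C\ne0$ and $a$ is rational.
- **(S3)** A subanalytic family of nonempty sets, indexed by $t\in(0,1)$, has a subanalytic selection.

We call the model *subanalytic* if the sets $U(i)\subset\Re^m$ and the functions $b(i,\cdot)$ and $A_{ij}(\cdot)$ are subanalytic. One example is an exponential cost problem whose transition probabilities and one-stage costs are analytic on a compact box of controls.

We call the model *polynomial of degree $d$*, where $d\ge2$, if these functions are polynomials of degree at most $d$ and each $U(i)$ is a finite Boolean combination of polynomial inequalities of degree at most $d$. In both definitions, the control sets need not be closed or bounded.

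For a nonnegative matrix, $\rho(A)<z$ holds exactly when $Ay<zy$ for some $y>0$. Hence, by (S1), $\Delta$ is subanalytic in a subanalytic model. The same applies to the functions $V$ and $\Phi$ introduced below.

## III. Case of General Control Sets

We first specify PI in a form that does not require minima to be attained. Fix $\sigma\in(0,1]$ and a contractive policy $\mu^0$. Given a contractive $\mu^k$, let

$$J_k=J_{\mu^k},\qquad r_k=J_k-TJ_k\ge0,$$

and choose $\mu^{k+1}$ so that

$$J_k-T_{\mu^{k+1}}J_k\ge\sigma r_k,\qquad \mu^{k+1}(i)=\mu^k(i)\ \text{ whenever } r_k(i)=0.\tag{2}$$

Such a choice always exists if $\sigma<1$. The case $\sigma=1$ is ordinary PI, and is available when the minima are attained.

The following preliminary result contains [1, Prop. 6] and omits its compactness assumption. We need this generality because we will apply it to auxiliary models.

**Proposition 1 (Bellman's Equation and Convergence of VI and PI).** Let Assumption 1 hold.

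(a) We have $\hat J=T\hat J$, and every $J\in\Re^n_+$ with $J\le TJ$ satisfies $J\le\hat J$.

(b) We have $T^kJ\to\hat J$ for every $J\in\Re^n_+$ with $J\ge\hat J$.

(c) A contractive $\mu$ satisfies $J_\mu=\hat J$ if and only if $T_\mu\hat J=T\hat J$.

(d) The policies generated by (2) are contractive, $J_k\downarrow\hat J$, and $r_k\to0$.

*Proof.* We begin with (d). Let $\mu^k$ be contractive, put $\nu=\mu^{k+1}$, and suppose that $\lambda=\rho(A_\nu)\ge1$. The Perron–Frobenius theorem gives a nonzero $\xi\ge0$ with $\xi'A_\nu=\lambda\xi'$. Then

$$\sigma\,\xi'r_k\le\xi'(J_k-T_\nu J_k)=(1-\lambda)\xi'J_k-\xi'b_\nu\le0 .$$

So $r_k$ vanishes on the support of $\xi$, and $\nu$ agrees with $\mu^k$ there. This gives $\xi'A_{\mu^k}=\lambda\xi'$, a contradiction. Hence all the policies are contractive.

By (1) and (2),

$$J_k-J_{k+1}\ge\sigma G_{\mu^{k+1}}r_k\ge\sigma r_k.\tag{3}$$

Thus $J_k$ decreases to a limit that is at least $\hat J$, and $r_k\to0$. For each contractive $\mu$, (1) also gives

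$$J_k\le J_\mu+G_\mu r_k.\tag{4}$$

Letting $k\to\infty$ shows that the limit is $\hat J$.

(a) For every policy $\mu$ we have $T\hat J\le TJ_k\le T_\mu J_k$, while $TJ_k=J_k-r_k\to\hat J$. Hence $T\hat J\le\hat J\le T_\mu\hat J$, so $\hat J=T\hat J$. If $J\le TJ$, then (1) gives $J\le J_\mu$ for every contractive $\mu$.

(b) For every contractive $\mu$ we have $\hat J\le T^kJ\le T_\mu^kJ\to J_\mu$. Take the infimum over $\mu$.

(c) Apply (1) with $J=\hat J$. ∎

### A. The Perturbed Problem with Margins

By Prop. 1(a), the reduced costs $c_\mu=T_\mu\hat J-\hat J$ are nonnegative. For contractive $\mu$, (1) gives $J_\mu-\hat J=G_\mu c_\mu$. The error of VI evolves under the mapping

$$Sx=T(\hat J+x)-\hat J=\inf_\mu\,(c_\mu+A_\mu x),\qquad x\in\Re^n_+ .$$

It is monotone, $S0=0$, and $S^kx\to0$ for all $x\ge0$. Since $c_\mu\ge0$,

$$S(sx)\ge s\,Sx\quad(0\le s\le1),\qquad S(sx)\le s\,Sx\quad(s\ge1).\tag{5}$$

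Let $h\in[0,\eta_0]^n$ be a vector of margins, and let $\delta\ge0$. Consider the affine monotonic model whose Bellman mapping has components

$$\frac{(Sx)(i)+\delta}{1-h(i)},\qquad i=1,\ldots,n.$$

It has a contractive policy by the choice of $\eta_0$. Let $V(h,\delta)$ be its optimal cost over contractive policies. By Prop. 1(a), $V(h,\delta)$ is the largest $x\in\Re^n_+$ such that

$$\big(1-h(i)\big)x(i)\le(Sx)(i)+\delta,\qquad i=1,\ldots,n,\tag{6}$$

and it satisfies (6) with equality.

**Proposition 2 (Properties of the Perturbed Problem).** Let Assumption 1 hold, and let $0<\eta\le\eta_0$.

(a) $V$ is nondecreasing in $(h,\delta)$. Also $V(h,\delta)\ge\delta e$, and $V(h,\delta)\downarrow V(h,0)$ as $\delta\downarrow0$.

(b) We have $\Delta(\eta)\le V(\eta e,0)\le2^n\Delta(2\eta)$.

(c) For each $x>0$ there is $s>0$, independent of $k$ and $\eta$, such that

$$s(1-\eta)^k\,V(\eta e,0)\le S^kx\le V\big(\eta e,(1-\eta)^k\|x\|\big),\qquad k=0,1,\ldots$$

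*Proof.* (a) The solution set of (6) grows with $(h,\delta)$ and contains $\delta e$. Let $x=\lim_{\delta\downarrow0}V(h,\delta)$. Passing to the limit in (6) gives $(1-h(i))x(i)\le(c_\mu+A_\mu x)(i)$ for every $\mu$. So $x$ satisfies (6) with $\delta=0$, and $x\le V(h,0)$. The reverse inequality follows from monotonicity.

(b) By definition,

$$V(\eta e,0)=\inf_{\rho(A_\mu)<1-\eta}\big((1-\eta)I-A_\mu\big)^{-1}c_\mu.\tag{7}$$

The inverse in (7) is at least $G_\mu$, which gives the first inequality. For the second, it suffices to show that

$$\big((1-\eta)I-A\big)^{-1}\le2^n(I-A)^{-1}\qquad\text{if }A\ge0,\ \rho(A)<1-2\eta.\tag{8}$$

By the usual expansion of cofactors, the $(i,j)$ entry of the adjugate of $zI-A$ is a sum over the simple paths from $i$ to $j$, with only the trivial path when $i=j$. Each path contributes the product of the entries of $A$ along it, times $\det(zI-B)$. Here $B$ is the principal submatrix on the states off the path, and an empty determinant is 1.

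Since $\rho(B)\le\rho(A)$, for $z>\rho(A)$ this determinant is the product of the distances from $z$ to the eigenvalues of $B$, and is nondecreasing in $z$. Thus the adjugate at $z=1-\eta$ is nonnegative and at most the adjugate at $z=1$. Moreover, each eigenvalue $\lambda$ of $A$ has $|1-\eta-\lambda|\ge\eta$, so

$$\frac{\det(I-A)}{\det((1-\eta)I-A)}=\prod_\lambda\frac{|1-\lambda|}{|1-\eta-\lambda|}\le2^n.$$

This proves (8).

(c) Choose $s\in(0,1]$ with $sV(\eta_0e,0)\le x$. The vector $v=V(\eta e,0)$ satisfies $sv\le x$ and $Sv=(1-\eta)v$. The first inequality in (5) gives the lower bound by induction.

Now let $\delta=(1-\eta)^k\|x\|$ and $v=V(\eta e,\delta)$. Then $x\le(1-\eta)^{-k}v$ and $Sv\le(1-\eta)v$. Applying the second inequality in (5) $k$ times gives $S^kx\le v$. ∎

### B. Convergence Rate of VI

The next proposition shows that $k$ iterations of VI are roughly as accurate as the best policies with stability margin $1/k$.

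**Proposition 3 (Two-Sided Bounds for VI).** Let Assumption 1 hold, and let $J\in\Re^n_+$ satisfy $J>\hat J$.

(a) There is $s>0$ such that $T^kJ-\hat J\ge s\,\Delta(1/k)$ for all large $k$.

(b) If Assumption 2 holds, then for each $p>0$ and all large $k$,

$$T^kJ-\hat J\le2^n\Delta\Big(\frac{2(n+p)\ln k}{k}\Big)+k^{-p}e.$$

(c) If Assumption 2 holds, then $\|T^kJ-\hat J\|$ decays geometrically if and only if a contractive policy attains $\hat J$.

*Proof.* (a) Take $x=J-\hat J$ and $\eta=1/k$ in Prop. 2(b),(c).

(b) Let $0<\eta\le\eta_0$ and $0<\epsilon\le1$. By (7) and Prop. 1(d), applied to the perturbed model, there is a single policy $\mu$ with

$$\rho(A_\mu)<1-\eta,\qquad J_\mu-\hat J\le V(\eta e,0)+\epsilon e.\tag{9}$$

All such policies satisfy $b_\mu\le J_\mu\le\hat J+V(\eta_0e,0)+e$. By Assumption 2, their matrices lie in a fixed bounded set.

Write $A_\mu$ in Schur form, as a diagonal matrix plus a strictly triangular one. In the expansion of its $k$th power, every product with $n$ or more strictly triangular factors vanishes. Since $1-\eta\ge1/2$, we obtain

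$$\|A_\mu^k\|\le Kk^{n-1}(1-\eta)^k,\qquad k\ge1,$$

with $K$ independent of $k,\eta,\epsilon$. Now $T^kJ\le T_\mu^kJ\le J_\mu+A_\mu^k(J-\hat J)$. Letting $\epsilon\downarrow0$ and using Prop. 2(b), we get

$$T^kJ-\hat J\le2^n\Delta(2\eta)+Kk^{n-1}(1-\eta)^k\|J-\hat J\|\,e.\tag{10}$$

Take $\eta=(n+p)(\ln k)/k$.

(c) If $\hat J$ is attained, then $\Delta(2\eta)=0$ for small $\eta$, and (10) gives geometric decay.

Conversely, suppose the error is $O(\theta^k)$ with $\theta<1$, and choose $\eta\in(0,\eta_0]$ with $1-\eta>\theta$. Proposition 2(c) forces $V(\eta e,0)=0$. The policies in (9) then satisfy $0\le c_\mu\le\epsilon e$. By Assumption 2, as $\epsilon\downarrow0$ their data have a limit point that is the data of a policy $\nu$. We have $\rho(A_\nu)\le1-\eta$ and $c_\nu=0$, so $J_\nu=\hat J$. ∎

In particular, under the assumptions of [1], if $\Delta(\eta)(i)=\eta^{\beta+o(1)}$, then the error of VI at state $i$ is $k^{-\beta+o(1)}$. The logarithm in part (b) is needed in general.

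**Example 1 (Necessity of the Logarithm).** Let $n=1$, $\epsilon_1=1/2$, and $\epsilon_{j+1}=\exp(-1/\epsilon_j)$. Control $j$ has $A=1-\epsilon_j$ and $b=\epsilon_j\epsilon_{j+1}$, so its cost is $\epsilon_{j+1}$. Add the limit control $A=1$, $b=0$. Then Assumption 2 holds and $\hat J=0$.

For $0\le y\le\epsilon_j$, the controls before $j$ do not decrease $y$, and the others give at least $(1-\epsilon_j)y$. Hence, starting from $J=1$, we have $T^kJ\ge\epsilon_j(1-\epsilon_j)^k$. At $k=\lfloor\epsilon_j^{-1}\ln(1/\epsilon_j)\rfloor$ this exceeds $k^{-2}$ for large $j$. At the same $k$ we have $\Delta\big((\ln k)/(2k)\big)\le\epsilon_{j+1}$, which decays faster than every power of $k$. So for $p=3$, the factor $\ln k$ in Prop. 3(b) cannot be replaced by one of smaller order.

## IV. Case of Subanalytic Models

We now turn to subanalytic models. Assumption 2 is not used in this section.

### A. A Doubling Inequality

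To analyze PI, we perturb the cost by a different amount at each state. For $r\in\Re^n_+$ let

$$\Phi(r)=\inf_{\rho(A_\mu)<1}\big(J_\mu+G_\mu r\big)-\hat J.\tag{11}$$

Each component of $\Phi$ is nonnegative, concave, and nondecreasing, and tends to 0 as $r\to0$. By Prop. 1(a), $\hat J+\Phi(r)$ is the largest $J\in\Re^n_+$ with $J\le TJ+r$.

The next inequality is uniform over the direction of $r$. This matters because the components of a PI residual can have very different orders of magnitude.

**Proposition 4 (Doubling Inequality).** Let Assumption 1 hold.

(a) If the model is subanalytic, there are $\kappa\in(0,1)$ and $\epsilon>0$ such that

$$\Phi(2r)\ge(1+\kappa)\Phi(r)\qquad\text{for all }r\ge0\text{ with }\|r\|\le\epsilon.\tag{12}$$

(b) If the model is polynomial of degree $d$ with controls in $\Re^m$, then (12) holds for some $\epsilon>0$ with $\kappa=d^{-K_0n^2m}$, where $K_0$ is an absolute constant.

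*Proof.* It is enough to treat one component $\phi(r)=\Phi(r)(i)$.

(a) Suppose the assertion fails. Then for each $t\in(0,1)$ there is $r^t\ge0$ with

$$\|r^t\|\le t,\qquad \phi(2r^t)<(1+t)\phi(r^t).$$

By (S3), we may take $t\mapsto r^t$ subanalytic. The function $f(t)=\phi(r^t)$ is positive and tends to 0. Hence $f(t)\sim Ct^{a_0}$ with $a_0>0$. Each $r^t(j)$ either vanishes for small $t$ or is asymptotic to a positive multiple of some $t^{a_j}$.

Choose $\lambda>1$ with $\lambda^{a_j}<2$ for all the latter $j$. For small $t$ we then have $r^{\lambda t}\le2r^t$, so by monotonicity,

$$f(\lambda t)\le\phi(2r^t)<(1+t)f(t).$$

Dividing by $f(t)$ and letting $t\downarrow0$ gives $\lambda^{a_0}\le1$, a contradiction.

(b) We show that every rescaled limit of $\phi$ at the origin is homogeneous with respect to weights of bounded size.

Fix the support of $r$, of which there are finitely many choices. Regard $\phi$ as a function of the $\ell\le n$ positive coordinates, numbered $1,\ldots,\ell$. The inequality $z\le\phi(r)$ says that there exists $J\in\Re^n_+$ with $J(i)\ge\hat J(i)+z$ such that, for all $u\in\Re^m$ and each state $j$,

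$$u\in U(j)\ \Longrightarrow\ J(j)\le r(j)+b(j,u)+\sum_{l}A_{jl}(u)J(l).$$

This formula has two quantifier blocks, of sizes $n$ and $m$, and degree at most $d+1$. By quantifier elimination [21, Th. 14.16], it is equivalent to a Boolean combination of sign conditions on finitely many nonzero polynomials $P(r,z)$ of degree at most $D=d^{O(nm)}$. At each point $(r,\phi(r))$ one of these polynomials vanishes. Otherwise the formula would remain true for slightly larger $z$.

Put $\Gamma=(n+1)!\,D^{n+1}$. Suppose there is a sequence $r^t\to0$, $t=1,2,\ldots$, with the given support and

$$\phi(2r^t)<\Big(1+\frac1{2\Gamma}\Big)\phi(r^t).\tag{13}$$

Then $\phi(r^t)>0$. Writing $\circ$ for the componentwise product, let

$$\psi_t(y)=\phi(r^t\circ y)/\phi(r^t),\qquad y>0.$$

These functions are concave and nondecreasing, with $\psi_t(e)=1$ and $0\le\psi_t(y)\le\max\{1,\|y\|\}$. Along a subsequence they converge on the open orthant to a continuous nondecreasing function $\psi$.

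Divide each polynomial $P(r^t\circ y,\phi(r^t)z)$ by the largest absolute value of its coefficients. Along a further subsequence, each converges to a nonzero polynomial $Q_P(y,z)$. The product $Q$ of these limits satisfies $Q(y,\psi(y))=0$ for all $y>0$.

Let $\alpha$ and $\bar\alpha$ be the exponent vectors of two monomials that occur in the same $Q_P$. The ratio of their rescaled coefficients has a finite nonzero limit. Hence $(\alpha-\bar\alpha)'\omega^t$ is bounded, where

$$\omega^t=\big(-\ln r^t(1),\ldots,-\ln r^t(\ell),-\ln\phi(r^t)\big).$$

So $\omega^t$ stays within bounded distance of the subspace $L$ orthogonal to all these differences. Every coordinate of $\omega^t$ tends to $+\infty$, so $L$ contains a strictly positive vector. The polyhedron $\{\omega\in L\mid\omega\ge e\}$ therefore has a vertex $(a_1,\ldots,a_\ell,a_0)$. Its constraints have integer coefficients of absolute value at most $D$. By Cramer's rule, $1\le a_j\le\Gamma$ for all $j$.

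Each $Q_P$ is homogeneous for these weights. Thus, for every $\tau>0$, the number

$$\tau^{-a_0}\,\psi\big(\tau^{a_1}y(1),\ldots,\tau^{a_\ell}y(\ell)\big)\tag{14}$$

is a root of $Q(y,\cdot)$. For a dense set of $y$, this polynomial has finitely many roots. Since (14) is continuous in $\tau$, it equals $\psi(y)$ for such $y$, and by continuity for all $y>0$.

Taking $y=e$ and $\tau=2^{1/\Gamma}$ gives

$$\psi(2e)\ge2^{a_0/\Gamma}\ge2^{1/\Gamma}>1+\frac1{2\Gamma},$$

which contradicts (13). Since $2\Gamma=d^{O(n^2m)}$, the proof is complete. ∎

### B. Main Results

By (S2), each state $i$ of a subanalytic model is of one of two kinds. We call it *fast* if $\Delta(\eta)(i)=0$ for all small $\eta$. Otherwise we call it *slow*. In that case $\Delta(\eta)(i)$ is asymptotic to a positive multiple of $\eta^{\beta_i}$, for a rational $\beta_i>0$.

**Proposition 5 (Exact Asymptotics of VI).** Let Assumption 1 hold, let the model be subanalytic, and let $J\in\Re^n_+$.

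(a) If $J>\hat J$ and $i$ is fast, then $(T^kJ)(i)-\hat J(i)$ decays geometrically.

(b) For each slow state $i$ there is $C_i>0$ such that, for every $J>\hat J$,

$$(T^kJ)(i)-\hat J(i)\sim C_i\,k^{-\beta_i}.$$

Specifically, $C_i=\lim_{\eta\downarrow0}\eta^{-\beta_i}w_\eta(i)$, where $w_\eta$ is the largest $x\in\Re^n_+$ that vanishes at the fast states and satisfies

$$(Sx)(j)=(1-\beta_j\eta)\,x(j)\qquad\text{at all slow states }j.\tag{15}$$

(c) If only $J\ge\hat J$, there is an integer $q\ge1$ with the following property. Along each residue class of $k$ modulo $q$, each component of $T^kJ-\hat J$ either decays geometrically or is asymptotic to $Ck^{-\beta}$, with $C>0$ and $\beta>0$ rational. Here $C$ and $\beta$ may depend on $J$, the state, and the class.

*Proof.* Put $x_k=T^kJ-\hat J=S^kx_0$. By Prop. 2(b), we can fix $\eta_1\in(0,\eta_0]$ such that $V(\eta_1e,0)$ vanishes at all fast states.

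(a) At a fast state, $V(\eta_1e,\delta)(i)\to0$ as $\delta\downarrow0$. By (S2) it is $O(\delta^a)$ for some $a>0$. The upper bound of Prop. 2(c) gives $x_k(i)=O\big((1-\eta_1)^{ak}\big)$.

(b) We construct two comparison sequences with nearly equal leading terms. Let $\beta_-$ and $\beta_+$ be the smallest and largest exponents of the slow states. For $0<\eta\le\eta_1/\beta_+$, define

$$h_\eta(j)=\begin{cases}\beta_j\eta&\text{if $j$ is slow,}\\ \eta_1&\text{if $j$ is fast,}\end{cases}\qquad w_\eta=V(h_\eta,0).$$

Since $h_\eta\le\eta_1e$, the vector $w_\eta$ vanishes at the fast states. It satisfies (15). Any other nonnegative solution of (15) that vanishes at the fast states satisfies (6) with $h=h_\eta$ and $\delta=0$, so it is at most $w_\eta$. Thus $w_\eta$ is the vector in the statement.

Because it vanishes at the fast states, $w_\eta$ also satisfies (6) with $h=\beta_+\eta e$ and $\delta=0$. Hence

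$$V(\beta_-\eta e,0)\le w_\eta\le V(\beta_+\eta e,0).$$

By Prop. 2(b), at a slow state $w_\eta(i)$ lies between positive multiples of $\eta^{\beta_i}$. By (S2),

$$w_\eta(i)\sim C_i\eta^{\beta_i}\quad\text{for some }C_i>0.\tag{16}$$

*Lower bound.* Fix $\lambda\in(0,1)$, and let $z_k=w_{\lambda/k}$ for large $k$. At a slow state, (15) and the derivative statement in (S2) give

$$(Sz_k)(i)=\Big(1-\frac{\lambda\beta_i}{k}\Big)z_k(i),\qquad z_{k+1}(i)=\Big(1-\frac{\beta_i+o(1)}{k}\Big)z_k(i).$$

At a fast state, $z_{k+1}(i)=0$. Hence $Sz_k\ge z_{k+1}$ for all $k$ beyond some $k_0$.

Since $z_k\to0$ and $x_0>0$, there is $N\ge k_0$ with $z_N\le x_0$. By monotonicity, $x_k\ge z_{N+k}$ for all $k$. Therefore

$$\liminf_{k\to\infty}k^{\beta_i}x_k(i)\ge C_i\lambda^{\beta_i}.\tag{17}$$

*Upper bound.* Here the comparison vectors must be positive at the fast states too. Let $\delta_\eta$ be half the supremum of those $\delta\in(0,1]$ for which

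$$V(h_\eta,\delta)\le w_\eta+\eta^{\beta_++1}e.$$

By Prop. 2(a), $\delta_\eta$ is positive and satisfies this inequality. By (S1), it is subanalytic in $\eta$. Thus $\bar w_\eta=V(h_\eta,\delta_\eta)$ is strictly positive and subanalytic, and it obeys (16) with the same constants $C_i$.

Fix $\lambda>1$, and let $y_k=\bar w_{\lambda/k}$. Equality in (6) gives

$$(Sy_k)(i)\le\big(1-h_{\lambda/k}(i)\big)y_k(i).$$

At a slow state, $y_{k+1}(i)/y_k(i)=1-(\beta_i+o(1))/k$, which eventually exceeds $1-\lambda\beta_i/k$. At a fast state, (S2) shows that this ratio tends to 1, so it eventually exceeds $1-\eta_1$. Hence $Sy_k\le y_{k+1}$ for all $k\ge k_1$, for some $k_1$.

Since $x_k\to0$ and $y_{k_1}>0$, there is $N$ with $x_N\le y_{k_1}$. Then $x_{N+k}\le y_{k_1+k}$ for all $k$, and

$$\limsup_{k\to\infty}k^{\beta_i}x_k(i)\le C_i\lambda^{\beta_i}.\tag{18}$$

Letting $\lambda\to1$ in (17) and (18) proves (b).

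(c) By (5) and monotonicity, the support of $Sx$ depends only on the support of $x$. So the supports of the $x_k$ are eventually periodic, with some period $q$. Fix an index $N$ in the periodic range, and let $X$ be the support of $x_N$. We may assume that $X$ is nonempty. The mapping $S^q$ preserves the set of nonnegative vectors supported in $X$.

On this set, $S^q$ is the Bellman mapping of an affine monotonic model with state space $X$. A control at state $i$ is a $q$-tuple of policies. Its affine function is the $i$th component of the composition of the corresponding mappings $x\mapsto c_\mu+A_\mu x$. This model is subanalytic.

Repeating a contractive $\mu$ gives a principal submatrix of $A_\mu^q$, so the model satisfies Assumption 1. Its largest fixed point is 0, because all iterates of $S$ tend to 0. Apply (a) and (b) to this model, starting from $x_N$. ∎

Thus a single slow state makes VI sublinear from every $J>\hat J$. Our second main result shows that PI remains linear.

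**Proposition 6 (Linear Convergence of PI).** Let Assumption 1 hold, and let the model be subanalytic. There is $\kappa\in(0,1)$, depending only on the model, such that every sequence generated by (2) satisfies

$$0\le J_{\mu^{k+1}}-\hat J\le\Big(1-\frac{\kappa\sigma}{2}\Big)\big(J_{\mu^k}-\hat J\big)\qquad\text{for all large }k.$$

If the model is polynomial of degree $d$ with controls in $\Re^m$, one may take $\kappa=d^{-K_0n^2m}$, whatever the coefficients and the number of control constraints.

*Proof.* Take $\kappa$ and $\epsilon$ from Prop. 4, and put $x_k=J_k-\hat J$. By Prop. 1(d), $\|r_k\|\le\epsilon$ for all large $k$.

Taking the infimum over $\mu$ in (4) gives $x_k\le\Phi(r_k)$. Using the policy $\mu^{k+1}$ in (11), and then (3), gives

$$\Phi(2r_k)\le x_{k+1}+2G_{\mu^{k+1}}r_k\le x_k+\frac2\sigma(x_k-x_{k+1}).$$

Combining these relations with (12), we obtain

$$(1+\kappa)x_k\le(1+\kappa)\Phi(r_k)\le\Phi(2r_k)\le x_k+\frac2\sigma(x_k-x_{k+1}).$$

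Rearranging proves the result. ∎

We illustrate the two propositions with the example used in [1] to show that attainment can fail.

**Example 2 (An Exponential Cost Problem).** As in [1, Example 1], let $n=1$, $U(1)=[0,1]$, $b(1,u)=u$, and $A_{11}(u)=(1-u)\exp(-u)$. A control $u>0$ has cost $u/\big(1-A_{11}(u)\big)$. This exceeds $1/2$ and tends to $1/2$ as $u\downarrow0$, so $\hat J=1/2$ is not attained. (The value 0 printed in the cited version results from a slip in this denominator.)

The reduced cost is $\frac34u^2+O(u^3)$, and $A_{11}(u)=1-2u+O(u^2)$. Hence $Sx=x-\frac43x^2+O(x^3)$. Here $\beta_1=1$ and $w_\eta\sim3\eta/4$. So for every $J>1/2$,

$$T^kJ-\frac12\sim\frac{3}{4k},$$

whereas PI converges linearly.

**Example 3 (Exponential Dependence on the Number of States).** Let $U(i)=[0,1]$ and

$$b(i,u)=\frac{d-1}{d}u^d,\qquad A_{ii}(u)=1-u^{d-1},\qquad A_{i,i-1}(u)=1\quad(i\ge2),$$

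with all other entries zero. With the convention $J(0)=0$,

$$(TJ)(i)=J(i)-\frac{J(i)^d}{d}+J(i-1),\qquad 0\le J\le e,$$

and $\hat J=0$. For small $\eta$, the vector $v=V(\eta e,0)$ solves $v(i)^d/d=\eta v(i)+v(i-1)$, with $v(1)=(d\eta)^{1/(d-1)}$. It follows that

$$\beta_i=\frac1{(d-1)d^{\,i-1}}.$$

From any $J>0$, VI therefore needs on the order of $\epsilon^{-(d-1)d^{n-1}}$ iterations to reach accuracy $\epsilon$. For fixed $n$ and $d$, PI needs $O(\ln(1/\epsilon))$.

For ordinary PI we have $J_{k+1}(1)=(1-1/d)J_k(1)>0$. The inequality $J_k\ge TJ_k$ gives $J_k(i)^d\ge J_k(i-1)$ for large $k$. So no contraction ratio smaller than

$$(1-1/d)^{d^{1-n}}\ge1-2d^{-n}$$

can hold at state $n$. The constant $\kappa$ in Prop. 6 must therefore be exponentially small in $n$ in the worst case.

**Example 4 (Smoothness Is Not Enough).** Let $n=1$ and $U(1)=[0,1/2]$, and let

$$b(1,u)=(u^{-1}-1)\exp(-1/u),\qquad A_{11}(u)=1-u^{-2}\exp(-1/u),$$

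extended by continuity at 0. These data are nonnegative and infinitely differentiable, and they satisfy the assumptions of [1, Prop. 6]. A control $u>0$ has cost $u-u^2$, so $\hat J=0$.

The mapping $T_u$ is the tangent line at $u$ to $J-\exp(-1/J)$, which is strictly concave on $[0,1/2]$. The minimizing control at $J$ is therefore $u=J$. Ordinary PI gives $J_{k+1}=J_k-J_k^2$, so $J_k\sim1/k$. Thus subanalyticity in Prop. 6 cannot be replaced by infinite differentiability.

## V. Concluding Remarks

We have given a quantitative form of the main theorem of [1] that does not require an optimal contractive policy. Under compactness, the price of a stability margin bounds the error of VI from both sides. In subanalytic models it determines the exact exponent, a stationary problem with state-dependent margins determines the leading constant, and PI converges linearly.

Our results concern $\hat J$ and convergence from above. They do not describe the optimal cost over all policies when that cost is smaller than $\hat J$. Proposition 6 is asymptotic, and we have not bounded the number of iterations before its ratio takes effect. For polynomial models, it also remains to close the gap between the orders $d^{-O(n^2m)}$ of Prop. 6 and $d^{-n}$ of Example 3.
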